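# Horizon-Free Parameter Synthesis for Markov Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter synthesis for Markov automata (MA) asks for which rates and probabilities a time-bounded reachability property holds. The existing method discretizes time and then applies parameter lifting. Its cost grows polynomially with the rates, the time bound and the inverse threshold, and hence exponentially with the input length.

We prove a stability theorem for non-zeno MA. Let $P$ be the maximal or minimal time-bounded reachability probability. If every rate and probability changes by a factor of at most $c$, then $-\ln(1-P)$ changes by a factor of at most $c^{2\ell}$. Here $\ell$ is the largest number of distinct non-goal, non-absorbing states on a path. The bound holds at every horizon, even if an adversary chooses the perturbation anew at every moment, and the exponent is optimal. It gives a horizon-free bound on the relative error of parameter lifting.

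We then obtain a fully polynomial approximation scheme for synthesis, with relative error and with all numbers in binary. The scheme assumes multi-affine transition functions, a graph-preserving box as region, and a fixed number of parameters. For an unbounded number of parameters, approximate feasibility is NP-complete.

## 1 Introduction

*Markov automata (MA)* [5] combine nondeterministic choice, probabilistic branching and exponential delays. They underlie dynamic fault trees and stochastic Petri nets, whose rates are rarely known exactly. Van de Glind, Volk and Willemse [7] therefore introduced *parametric MA (pMA)*. They compute the valuations for which the probability of reaching a goal within time $t$ meets a threshold $\theta$. Their method discretizes the pMA, bounds the probability on a box of valuations by *parameter lifting (PL)* [14], and splits inconclusive boxes.

Two costs govern this method. With maximal exit rate $\lambda$, its error bound requires on the order of $(\lambda t)^2/(\varepsilon\theta)$ time steps for relative accuracy $\varepsilon$ near the threshold. The experiments in [7] identify this as the bottleneck. The second cost is the number of boxes. No convergence rate for PL is given in [7], and adding up the errors of the individual steps gives a bound that also grows with $\lambda t$. Reliability models are the worst case: repairs are fast, missions are long and thresholds are tiny.

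We bound both costs independently of $\lambda t$. The underlying fact is that a perturbation is paid for once per state, however often that state is visited.

*Related work.* Time-bounded reachability in MA and continuous-time Markov decision processes has been approximated by discretization [8], higher-order schemes [6], uniformization [2] and switching-point computations [1]. The work of these methods grows with $\lambda t$. For continuous-time Markov decision processes, exact comparison with a threshold is decidable under Schanuel's conjecture [12]. Synthesis for parametric continuous-time Markov chains (CTMCs) is studied in [3,9], and the complexity of untimed synthesis in [10].

Perturbation bounds that depend only on the number of states are classical for stationary distributions [13] and for discounted and limit values of games [16]. For time-bounded reachability, Spork et al. [17] give a general bound that allows additive changes of probabilities but tends to $1$ as $\lambda t$ grows.

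The closest result comes from horizon-free reinforcement learning [11,19]. Zhang, Ji and Du [19] show that changing transition probabilities by factors $e^{\pm\varepsilon}$ changes the finite-horizon value of a *stationary* policy by a factor of at most $e^{4|S|\varepsilon}$. By uniformization, this already gives a horizon-free bound for CTMCs. It does not cover MA or PL, where optimal choices depend on time. Indeed, no such bound holds for a fixed time-dependent scheduler (Example 2).

Our Corollary 1(b) is related to a comparison of horizons in [19] and to the steepest increase property of phase-type densities [18]. Replacing a deadline by an Erlang clock is an old idea [15], and our analysis of it uses the two-variable comparison of Crandall and Liggett [4].

*Contributions.* All models are finite and non-zeno.

1. We prove a sharp stability theorem for optimal time-bounded reachability in MA and in the games produced by PL (Theorem 1). It bounds the relative error of PL independently of the horizon and of the size of the rates (Corollary 2).
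2. We reduce approximate time-bounded analysis of a pMA to untimed analysis of a single parametric Markov decision process (pMDP). Its number of states does not depend on the rates, the horizon or the region (Theorem 2).
3. For multi-affine pMA on graph-preserving boxes with a fixed number of parameters, we solve synthesis with relative tolerance $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$ (Theorem 3). With arbitrarily many parameters, approximate feasibility is NP-complete and approximate demonic verification is coNP-complete (Corollary 3).

*Outline.* Section 2 recalls MA. Section 3 introduces pMA, the lifted game and the problems. Section 4 proves the stability theorem, and Section 5 removes the time bound. Section 6 solves the verification and synthesis problems, and Section 7 concludes.

## 2 Preliminaries

**Definition 1 (Markov automaton).** An MA has a finite state set $S=G\sqcup PS\sqcup MS$ and an initial state $s_0$.

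- States in $G$ are *goal states* and have no transitions.
- A *probabilistic* state $s\in PS$ has a finite nonempty set $A(s)$ of actions. Each action $\alpha$ carries a distribution $r_{s,\alpha}$ over $S$.
- A *Markovian* state $s\in MS$ has rates $R(s,y)\ge0$ for $y\ne s$, and exit rate $\lambda(s)=\sum_yR(s,y)$.

We give each Markovian state a single action $\alpha$ with $r_{s,\alpha}=R(s,\cdot)$, and call rates and probabilities *weights*. Deleting Markovian self-loops and the transitions of goal states, as done here, does not affect reachability.

We assume that every MA is *non-zeno*: there is no nonempty $Z\subseteq PS$ in which each state has an action with support inside $Z$.

Paths follow positive weights. The *span* $\ell$ is the largest number of distinct states on a path, counting only states that have an outgoing transition. We assume $\ell\ge1$. Always $\ell\le|S|$, and for acyclic models $\ell$ is the depth.

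*Time-bounded reachability.* As in [7], a scheduler is a measurable map $\sigma$ that chooses an action from the current state and the elapsed time. We write $\Pr^\sigma$ for the probability of reaching $G$ from $s_0$ within time $t$. For $p\in\{\max,\min\}$, let $\operatorname{opt}^p$ denote the supremum or infimum, respectively, and let $P^p=\operatorname{opt}^p_\sigma\Pr^\sigma$.

*Relative error.* The *cumulative hazard* of a probability $u$ is $h(u)=-\ln(1-u)$. We call $u,u'\in[0,1]$ *$\varepsilon$-close* if
$$(1-u)^{e^{\varepsilon}}\le 1-u'\le(1-u)^{e^{-\varepsilon}}.$$
For $u,u'\in(0,1)$ this means $|\ln h(u)-\ln h(u')|\le\varepsilon$. The relation is symmetric, and tolerances add up. By Bernoulli's inequality it implies $e^{-\varepsilon}u\le u'\le e^{\varepsilon}u$. It also remains informative for probabilities near $1$.

## 3 Parametric Markov automata

**Definition 2 (Parametric Markov automaton [7]).** In a pMA $\mathcal M$ over $d$ parameters, the weights are multi-affine polynomials with rational coefficients. The *region* $\mathcal R\subset\mathbb R^d$ is a closed box with rational bounds. Every $v\in\mathcal R$ must yield an MA $\mathcal M[v]$. The region is *graph-preserving*: each weight is either identically zero or positive on $\mathcal R$.

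We write $\Pr^\sigma(v)$ and $P^p(v)$ for the probabilities in $\mathcal M[v]$. We place no restriction on which states share parameters. The *relative width* $\rho(B)$ of a box $B\subseteq\mathcal R$ is the largest ratio $\max_Bf/\min_Bf$ over all nonzero weights $f$.

*Lifting in continuous time.* PL lets a second player, nature, choose the valuation anew in each state and at each moment. We define this game without discretization.

**Definition 3 (Game).** A *game* is a non-zeno MA in which each weight vector $r_{s,\alpha}$ is replaced by a nonempty compact set $\Gamma(s,\alpha)$ of weight vectors with a common support. It has objectives $p,q\in\{\max,\min\}$ for the player and for nature. For $s\notin G$ and $x\in\mathbb R^S$, let
$$L_sx=\operatorname*{opt}\nolimits^p_{\alpha\in A(s)}\ \operatorname*{opt}\nolimits^q_{r\in\Gamma(s,\alpha)}\ \sum_y r(y)(x_y-x_s).$$

Let $\tau$ denote the remaining time. Consider functions $X(\tau)\in\mathbb R^S$ that equal $1$ on $G$ and whose Markovian components are locally absolutely continuous. Such a function is a *solution* if it satisfies the Bellman system (cf. [8])
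$$\dot X_s=L_sX\quad(s\in MS,\text{ almost all }\tau),\qquad 0=L_sX\quad(s\in PS,\text{ all }\tau).\tag{1}$$
It is a *supersolution* if (1) holds with $\ge$ in both places, and a *subsolution* if it holds with $\le$.

**Lemma 1.** *A game has a unique solution $V$ with $V_s(0)=0$ on $MS$, called its value. The value is Lipschitz, nondecreasing in $\tau$, and lies in $[0,1]^S$. For $s\in MS$, the component $V_s$ is continuously differentiable and smaller than $1$. Every supersolution $W$ with $W_s(0)\ge0$ on $MS$ satisfies $V\le W$.*

The *lifted game* of a box $B$ has $\Gamma(s,\alpha)=\{r_{s,\alpha}[v]:v\in B\}$. We write $V_B^{p,q}$ for its value $V_{s_0}(t)$.

**Lemma 2.** *For every box $B\subseteq\mathcal R$,*
$$V_B^{p,\min}\le\operatorname{opt}^p_\sigma\inf_{v\in B}\Pr\nolimits^\sigma(v)\le\operatorname{opt}^p_\sigma\sup_{v\in B}\Pr\nolimits^\sigma(v)\le V_B^{p,\max}.$$
*In particular, $V_B^{p,\min}\le P^p(v)\le V_B^{p,\max}$ for $v\in B$. The value of an MA, viewed as a game with singleton sets $\Gamma(s,\alpha)$, is $P^p$.*

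Both lemmas follow from standard arguments, which are given in Appendix A.

*Problem statement.* In [7], a property such as $\Pr^\sigma(v)\le\theta$ is interpreted over a region in four ways: *feasibility* ($\exists\sigma\exists v$), *angelic-aid* ($\forall\sigma\exists v$), *robust* ($\exists\sigma\forall v$) and *demonic* ($\forall\sigma\forall v$). *Synthesis* classifies individual valuations. Under each of the four relations, it thus compares $P^{\max}(v)$ or $P^{\min}(v)$ with $\theta$.

In *$\varepsilon$-synthesis*, a valuation $v$ may be left undecided only if $P^p(v)$ is $\varepsilon$-close to $\theta$. Feasibility and demonic verification compare $\inf_vP^{\min}(v)$ or $\sup_vP^{\max}(v)$ with $\theta$. Their *$\varepsilon$-versions* carry the promise that this number is not $\varepsilon$-close to $\theta$.

## 4 Stability under perturbation

### 4.1 The stability theorem

**Theorem 1.** *Consider two games with the same states, actions, supports and player objective $p$. The objectives of nature may differ. Let their weight sets be $\Gamma,\Gamma'$ and their values $V,V'$. Suppose that for each $s\notin G$ there are $a_s,b_s\ge1$ such that*
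$$r/b_s\le r'\le a_s\,r\qquad\text{for all }\alpha\in A(s),\ r\in\Gamma(s,\alpha),\ r'\in\Gamma'(s,\alpha).$$
*Put $\kappa_s=a_sb_s$. Let $K(s)$ be the maximum, over all paths from $s$, of the product of $\kappa_y$ over the distinct non-goal states $y$ on the path. Then, for all $s\in S$ and $\tau\ge0$,*
$$1-V'_s(\tau)\ \ge\ \bigl(1-V_s(\tau)\bigr)^{K(s)}.$$

We turn $V$ into a supersolution of the second game by applying a concave function to it. Jumps to higher values are then weighted by the slope to the right of the current value, and jumps to lower values by the slope to the left. A kink of ratio $\kappa_s$ at $V_s(\tau)$ therefore absorbs the perturbation at $s$. The kinks move over time, but values only increase, so this movement works in our favour.

*Proof.* **The transformation.** Let $C$ be a strongly connected component of the graph on $S\setminus G$. Let $K_C$ be the largest $K(y)$ over the successors $y\notin C$ of states in $C$, or $1$ if there are none. A path can visit all of $C$ before leaving it, so $K(s)=K_C\prod_{y\in C}\kappa_y$ for $s\in C$. For $z,u\in[0,1)$ define
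$$\pi_C(\tau,z)=K_C\prod_{y\in C:\ V_y(\tau)>z}\kappa_y,\qquad \psi_C(\tau,u)=1-\exp\Bigl(-\int_0^u\frac{\pi_C(\tau,z)}{1-z}\,dz\Bigr),$$
and put $\psi_C(\tau,1)=1$. The function $\pi_C$ is nonincreasing and right-continuous in $z$. By Lemma 1 it is nondecreasing in $\tau$. Since $K_C\le\pi_C\le K(s)$ for $s\in C$,
$$1-(1-u)^{K_C}\le\psi_C(\tau,u)\le1-(1-u)^{K(s)}.\tag{2}$$

Define $W_s(\tau)=\psi_C(\tau,V_s(\tau))$ for $s\in C$, and $W_s=1$ on $G$. We show that $W$ is a supersolution of the second game. Since $W\ge0$, Lemma 1 then gives $V'\le W$, and (2) completes the proof.

**The kink.** Fix $\tau$ and $s\in C$, and let $u=V_s(\tau)$. If $u=1$, then $s\in PS$ and $W_s=1\ge W_y$ for all $y$, so $L'_sW\le0$ as required. Assume from now on that $u<1$, and write $\psi=\psi_C(\tau,\cdot)$ and $\pi=\pi_C(\tau,\cdot)$.

The right derivative of $\psi$ at $z<1$ is
$$\frac{(1-\psi(z))\,\pi(z)}{1-z}=\pi(z)\exp\Bigl(-\int_0^z\frac{\pi(z')-1}{1-z'}\,dz'\Bigr).$$
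Both factors on the right are positive and nonincreasing, and $\psi$ is continuous at $1$ by (2). Hence $\psi$ is concave on $[0,1]$.

Let $m$ be its right derivative at $u$. For $z<u$ the product $\pi(z)$ contains the factor $\kappa_s$, whereas $\pi(u)$ does not. So if $u>0$, the left derivative at $u$ is at least $\kappa_sm$. By concavity, for all $u'\in[0,1]$,
$$\psi(u')-\psi(u)\le m\,(u'-u)^+-\kappa_sm\,(u-u')^+.\tag{3}$$

**The drift.** Every successor $y$ of $s$ satisfies $W_y\le\psi(V_y)$. For $y\in C\cup G$ this is an equality. Otherwise it follows from (2) and $K(y)\le K_C$. Now take any $\alpha\in A(s)$, $r\in\Gamma(s,\alpha)$ and $r'\in\Gamma'(s,\alpha)$. From (3), $r'\le a_sr$ and $\kappa_sr'\ge a_sr$, we get
$$\sum_yr'(y)(W_y-W_s)\le a_sm\sum_yr(y)\bigl[(V_y-u)^+-(u-V_y)^+\bigr]=a_sm\sum_yr(y)(V_y-V_s).\tag{4}$$
As $r$ and $r'$ are arbitrary, we may optimize each side over its own weight set, and then both sides over $\alpha$. This gives
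$$L'_sW\le a_sm\,L_sV.\tag{5}$$
For $s\in PS$ the right side is $0$, as required.

**The time derivative.** Let $s\in MS$, and write $W_s=1-e^{-I}$ with
$$I(\tau)=\int_0^{V_s(\tau)}\frac{\pi_C(\tau,z)}{1-z}\,dz.$$
The function $I$ is locally Lipschitz. Indeed, $V$ is Lipschitz and $V_s$ is locally bounded away from $1$. Moreover, the bounded functions $\pi_C(\tau,\cdot)$ and $\pi_C(\tau',\cdot)$ differ only on a set of measure at most $\sum_y|V_y(\tau)-V_y(\tau')|$.

Choose $\delta>0$ so small that $V_s(\tau+\delta)\le V_y(\tau)$ for every $y$ with $V_y(\tau)>u$. For $u\le z<V_s(\tau+\delta)$, the product $\pi_C(\tau+\delta,z)$ contains all factors of $\pi(u)$, and it also contains $\kappa_s$. Since $\pi_C$ is nondecreasing in time,
$$I(\tau+\delta)-I(\tau)\ge\int_u^{V_s(\tau+\delta)}\frac{\pi_C(\tau+\delta,z)}{1-z}\,dz\ge\frac{\kappa_s\pi(u)}{1-u}\bigl(V_s(\tau+\delta)-u\bigr).$$
Wherever $I$ is differentiable, it follows that $\dot W_s=(1-W_s)\dot I\ge\kappa_sm\dot V_s$. Finally, $\dot V_s=L_sV\ge0$ and $\kappa_s\ge a_s$, so (5) yields $\dot W_s\ge L'_sW$. ∎

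**Corollary 1.** *Consider an MA of span $\ell$, an objective $p$, and $c\ge1$.*

*(a) If every weight is multiplied by its own factor in $[1/c,c]$, and the result is again an MA, then the old and new values of $P^p$ are $(2\ell\ln c)$-close, for every $t$.*

*(b) The values of $P^p$ for the time bounds $t$ and $ct$ are $(\ell\ln c)$-close.*

*Proof.* States without transitions admit $\kappa_s=1$. For (a), apply Theorem 1 in both directions with $a_s=b_s=c$ at the other states. For (b), multiplying all rates by $c$ turns $V(t)$ into $V(ct)$. Apply Theorem 1 with $a_s\le c$ and $b_s=1$, and use $V(t)\le V(ct)$. ∎

### 4.2 Sharpness and scope

**Example 1 (The exponent is optimal).** Let state $i\in\{1,\dots,\ell\}$ move to $i+1$ at rate $\xi$ and to an absorbing non-goal state at rate $1$. State $1$ is initial and state $\ell+1$ is the goal. Change the two rates of state $i$ to $a_i\xi$ and $1/b_i$. As $t\to\infty$, the two reachability probabilities tend to
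$$\Bigl(\frac{\xi}{1+\xi}\Bigr)^{\ell}\qquad\text{and}\qquad\prod_{i=1}^{\ell}\frac{\kappa_i\xi}{1+\kappa_i\xi}.$$
As $\xi\to0$, the ratio of their hazards tends to $\prod_i\kappa_i$. So $K(s)$ in Theorem 1 and $2\ell$ in Corollary 1(a) cannot be lowered, even for acyclic CTMCs.

**Example 2 (Optimality of the scheduler matters).** Let a Markovian state $s$ move to an absorbing non-goal state at rate $x$, and to a probabilistic state at rate $1$. There, one action returns to $s$ and the other enters the goal. The scheduler that returns until time $t-1$, and enters the goal afterwards, achieves
$$e^{-x(t-1)}\,\frac{1-e^{-(1+x)}}{1+x}.$$
The ratio between $x=1$ and $x=2$ is unbounded in $t$. Hence Theorem 1 cannot be proved one scheduler at a time.

The same transformation works in discrete time, where it extends the bound of [19] for reachability to optimal, non-stationary play.

**Proposition 1.** *Consider two games as in Theorem 1 with $MS=\emptyset$, not necessarily non-zeno. Let $V^j$ and $V'^j$ be their values for reaching $G$ within $j$ steps. Then $1-V'^j_s\ge(1-V^j_s)^{K(s)}$ for all $j$ and $s$.*

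*Proof.* The values $V^j$ are nondecreasing in $j$. Define $\psi_C(j,\cdot)$ and $W^j$ as above. Let $s\in C$ and $u=V_s^{j+1}<1$, and let $m$ be the right derivative of $\psi=\psi_C(j+1,\cdot)$ at $u$. Every successor $y$ satisfies $W^j_y\le\psi_C(j,V_y^j)\le\psi(V^j_y)$. As in (4),
$$\sum_yr'(y)\bigl(W^j_y-W_s^{j+1}\bigr)\le a_sm\sum_yr(y)\bigl(V^j_y-u\bigr).$$
After optimization the right side is $0$. So one step of value iteration in the second game maps $W^j$ to at most $W^{j+1}$. This holds trivially at states with $u=1$. Since $W^0=V'^0$, induction gives $V'^j\le W^j$, and (2) applies. ∎

## 5 Model transformation

We replace the deadline by an Erlang clock with $k$ phases. The clock runs alongside the model, so any number of transitions may occur within one phase.

**Definition 4 (Erlang pMDP).** Let $\gamma=k/t$. The pMDP $\mathcal E_k(\mathcal M)$ has states $S\times\{0,\dots,k\}$, initial state $(s_0,k)$ and goal set $G\times\{0,\dots,k\}$.

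- For $s\in PS$, the state $(s,j)$ keeps the actions of $s$ and stays in layer $j$.
- For $s\in MS$ and $j\ge1$, the state $(s,j)$ moves to $(y,j)$ with probability $R(s,y)/(\lambda(s)+\gamma)$, and to $(s,j-1)$ with probability $\gamma/(\lambda(s)+\gamma)$.
- For $s\in MS$, the state $(s,0)$ is absorbing.

The transition functions are rational, so no exponential has to be approximated. Let $U^p(v)$ be the optimal probability of *eventually* reaching the goal in $\mathcal E_k(\mathcal M)[v]$.

**Theorem 2.** *Let $\eta,\zeta\in(0,1)$ and $k\ge8\ell^2\eta^{-2}\ln(1/\zeta)$. For all $t>0$, $p\in\{\max,\min\}$ and $v\in\mathcal R$,*
$$1-\bigl(1-P^p(v)\bigr)^{e^{-\eta}}-\zeta\ \le\ U^p(v)\ \le\ 1-\bigl(1-P^p(v)\bigr)^{e^{\eta}}+\zeta.$$

*Proof.* Let $V$ be the value of $\mathcal M[v]$, and put $\delta=\eta/\ell$. Lemma 5 in Appendix B shows that
$$V_{s_0}\bigl(t/(1+\delta)\bigr)-e^{-k\delta^2/8}\le U^p(v)\le V_{s_0}\bigl((1+\delta)t\bigr)+e^{-k\delta^2/8}.$$
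We have $e^{-k\delta^2/8}\le\zeta$. By Corollary 1(b), both values of $V_{s_0}$ in this display are $\eta$-close to $P^p(v)$. ∎

The same $k$ serves all valuations, and it grows only logarithmically in $1/\zeta$. The proof treats each valuation separately, so it uses neither multi-affinity nor boundedness of the region.

## 6 Solving satisfaction verification and synthesis problems

### 6.1 Parameter lifting

**Corollary 2.** *For every box $B\subseteq\mathcal R$, time bound $t$ and objective $p$, the bounds $V_B^{p,\min}$ and $V_B^{p,\max}$ are $(2\ell\ln\rho(B))$-close.*

*Proof.* Any two vectors in a set $\Gamma(s,\alpha)$ of the lifted game agree entrywise up to a factor $\rho(B)$. Apply Theorem 1 with $q=\min$ in the first game and $q=\max$ in the second. Lemma 2 gives $V_B^{p,\min}\le V_B^{p,\max}$. ∎

This is the best guarantee in terms of $\ell$ and $\rho(B)$ that any sound bounds can have. To see this, give the two rates in Example 1 the ranges $[\xi,\rho\xi]$ and $[1,\rho]$. Two opposite corners of this box then have hazard ratio arbitrarily near $\rho^{2\ell}$.

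Few boxes suffice to make the relative width small. Fix an integer $\Lambda\ge\max\{2,\rho(\mathcal R)\}$. A multi-affine weight attains its extrema at vertices of $\mathcal R$. There it is a positive rational whose denominator divides the product of all denominators in the input. Hence a suitable $\Lambda$ with polynomially many bits can be read off the input.

**Lemma 3.** *For rational $\nu\in(0,1]$, there is a grid with $O(\nu^{-1}\log\Lambda)$ intervals per axis such that every cell $B$ has $\ln\rho(B)\le d\nu$. Its coordinates can be computed in time polynomial in the input length and $1/\nu$.*

*Proof.* Rescale $\mathcal R$ to $[0,1]^d$. As a function of one coordinate $z$, a nonzero weight has the form $f=(1-z)f_0+zf_1$, where $f_0,f_1>0$ have ratio at most $\Lambda$. If $f_1>f_0$, then
$$|\partial_z\ln f|=\frac{1}{z+f_0/(f_1-f_0)}\le\frac1{z+1/\Lambda}.$$
The case $f_1<f_0$ is symmetric, so in general $|\partial_z\ln f|\le1/(\min\{z,1-z\}+1/\Lambda)$.

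Divide $[0,\frac12]$ at the points $((1+\nu)^j-1)/\Lambda<\frac12$, and mirror this division onto $[\frac12,1]$. The integral of the bound over each interval is at most $\ln(1+\nu)\le\nu$. Summing over the $d$ coordinates proves the claim. ∎

### 6.2 Solving the problems

The input consists of $\mathcal M$, $\mathcal R$ and rationals $t>0$, $\theta\in(0,1)$ and $\varepsilon\in(0,1]$. Polynomials are given as lists of monomials, and all numbers are written in binary.

**Theorem 3.** *For $p\in\{\max,\min\}$, the region can be divided into $\bigl(O(\ell d\,\varepsilon^{-1}\log\Lambda)\bigr)^d$ boxes, each with one of the following labels.*

- *Below: $\operatorname{opt}^p_\sigma\sup_{v\in B}\Pr^\sigma(v)<\theta$. In particular, $P^p(v)<\theta$ on $B$.*
- *Above: $\operatorname{opt}^p_\sigma\inf_{v\in B}\Pr^\sigma(v)>\theta$. In particular, $P^p(v)>\theta$ on $B$.*
- *Undecided: $P^p(v)$ is $\varepsilon$-close to $\theta$ for all $v\in B$.*

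*Each label is computed by solving one MDP with*
$$O\Bigl(|S|\,\ell^2\varepsilon^{-2}\log\frac{1}{\varepsilon\theta(1-\theta)}\Bigr)$$
*states, in time polynomial in the input length and $1/\varepsilon$. For fixed $d$, the whole $\varepsilon$-synthesis problem is therefore solvable in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Put $\eta=\varepsilon/6$ and $\zeta=\eta\,\theta(1-\theta)^2/3$. Choose $k$ as in Theorem 2, and take the grid of Lemma 3 with $\nu=\eta/(2\ell d)$.

Define $\Theta(x)=1-(1-\theta)^{e^x}$. This is an increasing bijection from $[-\infty,\infty]$ to $[0,1]$ with $\Theta(0)=\theta$. The numbers $\eta$-close to $\Theta(x)$ form the interval $[\Theta(x-\eta),\Theta(x+\eta)]$.

For $|x|\le4\eta$ we have $e^x\in[\frac12,2]$. Since $h(\theta)\ge\theta$,
$$\Theta'(x)=h(\theta)\,e^x(1-\theta)^{e^x}\ge\theta(1-\theta)^2/2.$$
So $\Theta(4\eta)-\Theta(2\eta)$ and $\Theta(-2\eta)-\Theta(-4\eta)$ are both at least $3\zeta$. We can therefore compute, in polynomial time, rationals $\theta^-<\theta^+$ with
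$$\Theta(-4\eta)+\zeta\le\theta^-\le\Theta(-2\eta)-\zeta,\qquad\Theta(2\eta)+\zeta\le\theta^+\le\Theta(4\eta)-\zeta.$$

For each cell $B$, take a corner $v_B$ and compute $U_B=U^p(v_B)$ exactly by linear programming. Label $B$ *below* if $U_B<\theta^-$, *above* if $U_B>\theta^+$, and *undecided* otherwise. The size of the linear program is polynomial in the input length and $1/\varepsilon$.

To prove correctness, let $\Theta(x)$ be any number in $[V_B^{p,\min},V_B^{p,\max}]$. By Lemma 2 this interval contains $P^p(v)$ for every $v\in B$. By Corollary 2, $\Theta(x)$ is $\eta$-close to $P^p(v_B)$. Theorem 2 then gives
$$\Theta(x-2\eta)-\zeta\le U_B\le\Theta(x+2\eta)+\zeta.\tag{6}$$

If $U_B<\theta^-$, then (6) gives $\Theta(x-2\eta)<\Theta(-2\eta)$, so $x<0$. Hence $V_B^{p,\max}<\theta$, and Lemma 2 justifies the label *below*. Symmetrically, $U_B>\theta^+$ implies $V_B^{p,\min}>\theta$.

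Finally, let $P^p(v)=\Theta(x)$ for some $v\in B$. If $x<-6\eta$, then (6) gives $U_B<\Theta(-4\eta)+\zeta\le\theta^-$. If $x>6\eta$, it gives $U_B>\theta^+$. So $|x|\le\varepsilon$ throughout an undecided box. ∎

The labels say more than synthesis requires. For instance, if $p=\min$ and $B$ is labelled *below*, then a single scheduler keeps the probability below $\theta$ on all of $B$. Thus $B$ satisfies the property in the robust sense.

**Corollary 3.** *Let $1/\varepsilon$ be given in unary. For fixed $d$, the $\varepsilon$-versions of feasibility and demonic verification are solvable in polynomial time. For arbitrary $d$, they are NP-complete and coNP-complete, respectively, as promise problems.*

*Proof.* Under the promise, $\inf_vP^{\min}(v)<\theta$ holds exactly if some cell is labelled *below* for $p=\min$. Likewise, $\sup_vP^{\max}(v)>\theta$ holds exactly if some cell is labelled *above* for $p=\max$. For fixed $d$ we inspect all cells. In general, a cell is a certificate for feasibility, or against the demonic relation, that can be checked in polynomial time.

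For hardness, take a 3-CNF formula with three distinct variables per clause. Let $F_j$ be the multi-affine polynomial that, on $\{0,1\}^d$, equals $1$ if clause $j$ is false and $0$ otherwise. Consider a single transition from $s_0$ to the goal with rate $1+20\sum_jF_j$, and let $\mathcal R=[0,1]^d$ and $t=1$. The hazard equals the rate. Its minimum is $1$ if the formula is satisfiable, and at least $21$ otherwise.

Take $\theta=19/20$ and $\varepsilon=1$. The promise holds because $e<\ln20<21/e$. The property $\Pr\le\theta$ is feasible exactly if the formula is satisfiable. The property $\Pr>\theta$ holds demonically exactly if it is not. ∎

## 7 Conclusion

On the logarithmic hazard scale, optimal time-bounded reachability in a non-zeno MA is $2\ell$-Lipschitz in the logarithms of the weights, and this constant is optimal. Consequently, neither the accuracy of parameter lifting nor the number of phases needed to replace the deadline depends on $\lambda t$. For a fixed number of parameters, multi-affine weights and a graph-preserving box, this gives a fully polynomial synthesis scheme with relative error.

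*Future work.* We decide the robust and angelic-aid relations on individual cells only. Schedulers for different cells need not combine into one scheduler for the whole region. Time-interval queries are not covered either, because the proof of Theorem 1 needs values that increase with the remaining time. Finally, the algorithm has not been implemented, and its worst-case constants are large when the span is large. Estimating the effective exponent of a given model could reduce them.

## A Details on the Bellman system

For $x,w\in\mathbb R^S$ and $D=x-w$, every choice of $p$ and $q$ satisfies
$$L_sx-L_sw\le\max_{\alpha\in A(s),\ r\in\Gamma(s,\alpha)}\ \sum_yr(y)(D_y-D_s).\tag{7}$$
The same inequality holds for the time-dependent linear operators obtained by fixing a scheduler and a valuation. The next lemma uses only (7), so it covers those operators too.

**Lemma 4.** *(a) Suppose that $L_sx\ge0\ge L_sw$ for all $s\in PS$. Then $x-w$ attains its maximum at a state in $MS\cup G$. If it does so at $s\in MS$, then $L_sx\le L_sw$.*

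*(b) If $X$ is a subsolution, $W$ is a supersolution, and $X(0)\le W(0)$ on $MS$, then $X\le W$.*

*Proof.* (a) Let $Z$ be the set of maximizers. At any $s\in Z\setminus G$, every sum in (7) is nonpositive, which gives the second claim. Suppose that $Z\subseteq PS$. At each $s\in Z$ the left side of (7) is nonnegative, so one of the sums is zero. The corresponding action has its support in $Z$, which contradicts non-zenoness.

(b) Let $\mu(\tau)$ be the maximum of $0$ and the differences $X_s(\tau)-W_s(\tau)$ for $s\in MS$. This function is locally absolutely continuous, and $\mu(0)=0$. By (a), it bounds $X_s-W_s$ at all states. At almost every time with $\mu>0$, a maximizing $s\in MS$ satisfies
$$\dot\mu=\dot X_s-\dot W_s\le L_sX-L_sW\le0.$$
Hence $\mu$ vanishes identically. ∎

*Proof of Lemma 1.* Fix the values on $MS\cup G$. The equations for $PS$ then ask for a fixed point of the continuous map $x_s\mapsto\operatorname{opt}^p_\alpha\operatorname{opt}^q_r\sum_yr(y)x_y$. This map sends a cube into itself, so a fixed point exists. By Lemma 4(a), it is unique and depends on the fixed values in a $1$-Lipschitz way. Thus (1) is an ordinary differential equation on $\mathbb R^{MS}$ with Lipschitz right side, and it has a unique, continuously differentiable solution.

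The indicator of $G$ is a subsolution and the constant $1$ is a supersolution. So $0\le V\le1$ by Lemma 4(b), and $V$ is Lipschitz. Comparing $V$ with its time shifts shows that it is nondecreasing. For $s\in MS$ we have $\dot V_s\le\lambda(1-V_s)$, where $\lambda$ bounds all exit rates, so $V_s<1$. The last claim is Lemma 4(b). ∎

*Proof of Lemma 2.* Fix $\sigma$ and $v\in B$. For $\tau\le t$, let $X_s(\tau)$ be the probability of reaching $G$ by time $t$ when starting in $s$ at time $t-\tau$. Conditioning on the first transition shows that $X$ solves (1) for the linear operators given by $\sigma$ and $v$.

Let $V$ be the value of the lifted game with $q=\min$. If $p=\min$, then $V$ is a subsolution of this linear system for all $\sigma$ and $v$. If $p=\max$, let $\sigma(s,t-\tau)$ be the first action that attains the outer maximum in $L_sV(\tau)$. This scheduler is measurable, and for it $V$ is a subsolution for every $v\in B$.

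In both cases, Lemma 4(b) gives the first inequality. The last inequality is symmetric, and the middle one is trivial. For singleton sets $\Gamma(s,\alpha)$, the two bounds coincide. ∎

## B The Erlang clock

**Lemma 5.** *Let $V$ be the value of an MA with objective $p$. Let $U^j_s$ be the optimal reachability probability from $(s,j)$ in its Erlang MDP with $k$ phases. For $0<\delta\le1$ and all $s\in S$,*
$$V_s\bigl(t/(1+\delta)\bigr)-e^{-k\delta^2/8}\le U^k_s\le V_s\bigl((1+\delta)t\bigr)+e^{-k\delta^2/8}.$$

*Proof.* The Bellman equations of the MDP give $U^j=1$ on $G$ and $L_sU^j=0$ on $PS$. On $MS$ they give $U^0_s=0$ and
$$\gamma(U^j_s-U_s^{j-1})=L_sU^j\qquad(j\ge1).$$
For $\beta>-1$ with $\beta\ne0$, put $\varphi_j(\tau)=e^{\beta\gamma\tau}(1+\beta)^{-j}$. Then $\dot\varphi_j=\gamma(\varphi_{j-1}-\varphi_j)$. We claim that, for all $\tau\ge0$, $0\le j\le k$ and $s\in S$,
$$\operatorname{sgn}(\beta)\,\bigl(V_s(\tau)-U^j_s\bigr)\le\varphi_j(\tau).\tag{8}$$

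Suppose that (8) fails at some time $T$. Maximize its left side minus its right side over $\tau\in[0,T]$, $j$ and $s$, and choose a maximizer with the least $j$. The maximum is positive, so by Lemma 4(a) we may take $s\in MS$.

*Case $\beta>0$.* We have $\tau>0$ because $V_s(0)=0$, and $j\ge1$ because $\varphi_0\ge1$. Maximality in $\tau$ gives $\dot\varphi_j\le\dot V_s$, using the left derivative if $\tau=T$. Lemma 4(a) gives $L_sV\le L_sU^j$. Minimality of $j$ gives $U^j_s-U^{j-1}_s<\varphi_{j-1}-\varphi_j$. Together,
$$\dot\varphi_j\le\dot V_s=L_sV\le L_sU^j=\gamma(U^j_s-U_s^{j-1})<\dot\varphi_j,$$
which is a contradiction.

*Case $\beta<0$.* We have $\tau>0$ because $\varphi_j(0)\ge1$, and $j\ge1$ because $U^0_s=0$. The same three arguments now give
$$-\dot\varphi_j\ge\dot V_s=L_sV\ge L_sU^j=\gamma(U^j_s-U_s^{j-1})>-\dot\varphi_j,$$
again a contradiction. This proves (8).

For the lower bound, take $j=k$, $\beta=\delta$ and $\tau=t/(1+\delta)$. Then
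$$-\frac{\ln\varphi_k(\tau)}k=\ln(1+\delta)-\frac{\delta}{1+\delta}=\int_0^\delta\frac{z\,dz}{(1+z)^2}\ge\frac{\delta^2}8.$$
For the upper bound, take $j=k$, $\beta=-\delta/(1+\delta)$ and $\tau=(1+\delta)t$. Then
$$-\frac{\ln\varphi_k(\tau)}k=\delta-\ln(1+\delta)=\int_0^\delta\frac{z\,dz}{1+z}\ge\frac{\delta^2}8.$$
Both bounds now follow from (8). ∎
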